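# Accuracy of Leave-One-Out for Classifiers with Singular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test sample of size $n$ estimates the error of a classifier with mean squared error $O(1/n)$. For the leave-one-out estimate of nearest neighbor and kernel classifiers, the distribution-free guarantee that holds for every amount of smoothing has been $O(n^{-1/2})$ since the work of Devroye and Wagner, and it is sharp for a plain majority vote. We determine exactly which nonincreasing distance weights do better. If the weight at least doubles whenever the distance shrinks by some fixed factor, then the leave-one-out estimate is within $n^{-1/2}\operatorname{polylog}(n)$ of the true error with high probability. This holds for every number of neighbors and every distribution on $\mathbb R^d$ without atoms. For all other nonincreasing weights, the worst-case mean squared error is at least $1/(12\sqrt n)$ for every even $n$. The first class contains inverse distance weighting, the interpolated nearest neighbor rule and the Hilbert kernel rule, and every nontrivial member of it interpolates the training data. As a consequence, leave-one-out tunes these classifiers with a remainder of nearly parametric order.

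## 1 Introduction

Cross-validation is the standard tool for estimating the error of a classifier and for choosing its parameters. For local averaging methods, the leave-one-out (LOO) estimate is especially convenient, as it is nearly unbiased and needs no refitting. Its $n$ summands are dependent, however, and much work has gone into quantifying what this dependence costs.

For any rule that uses only the $k$ nearest neighbors, [17] bounded the mean squared error (MSE) of LOO by $O(k/n)$. The papers [11, 12] obtained $O(\sqrt k/n)$ for the unweighted $k$-NN rule and $O(n^{-1/2})$ for a class of bounded kernel rules, and showed that the latter order cannot be improved in general; see also [10, Chapter 24]. These ideas grew into the theory of algorithmic stability [7, 15]. Exponential inequalities for $k$-NN are available at the scale $k/\sqrt n$ [8, 10], and a different estimator achieves $\sqrt{(k+\log n)/n}$ [3]. All these bounds lose a power of $n$ once $k$ is a power of $n$, which is the range needed for optimal prediction.

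The known obstruction is the majority vote. When the two labels are exactly balanced, deleting any observation turns the vote against it, so LOO reports an error of one. The same rule underlies recent lower bounds for multi-fold cross-validation [16].

This paper asks whether the obstruction is inherent to voting among many neighbors, or whether suitable weights make LOO as accurate as a test sample for all distributions and all $k$. To our knowledge, no nontrivial weight function was known to have this property.

We answer the question for all nonincreasing weight functions $K$. The worst-case MSE is $n^{-1}$ up to logarithms if, for some $\gamma>0$,
$$K(2^{-1/\gamma}t)\ge 2K(t)\qquad\text{for all }t>0,$$
and otherwise it is at least of order $n^{-1/2}$ along even $n$. In the first case we also prove a stretched exponential tail bound. The condition forces a power singularity at the origin. Weights of this kind have been studied because they fit the training labels exactly and still predict well [4, 5, 9, 19]. They turn out to be the only ones for which LOO is uniformly accurate, and an arbitrarily small exponent $\gamma$ suffices.

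The improvement does not come from stability. Heuristically, for $K(t)=t^{-\gamma}$ with $\gamma<d/2$, $k=n$, a uniform design and purely random labels, the vote has spread $\sqrt n$. One observation then changes a prediction with probability of order $n^{-1/2}$, just as for the majority vote. What the singularity prevents is that many votes are close to a tie *at the same time*. Our proof rests on a general inequality that turns this property into concentration.

We also give two smaller results. First, no estimator has worst-case MSE below order $1/n$, so our rate is optimal up to logarithms. Second, LOO selects among polynomially many singular rules with remainder $n^{-1/2}\operatorname{polylog}(n)$ in misclassification error. A remainder of this order was known for $k$-NN regression with squared loss and a fixed design [2], where the LOO criterion is a quadratic form in the responses.

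Section 2 defines the classifiers. Section 3 states the concentration theorem and explains its proof. Section 4 gives the characterization and the consequences for tuning, and Section 5 concludes. All proofs are in the appendices.

## 2 Leave-One-Out in Weighted Nearest Neighbors Algorithms

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, and fix any norm on $\mathbb R^d$. For a point $x$, let $X^1,X^2,\dots$ be the training inputs in order of distance from $x$, with ties broken by index, and let $Y^1,Y^2,\dots$ be their labels. Given $K:(0,\infty)\to[0,\infty)$ and an integer $k\ge1$, define the vote and the classifier by
$$
S(x)=\sum_{i=1}^{\min(k,n)}K(\|x-X^i\|)\,Y^i,\qquad
\widehat g(x)=\begin{cases}1,&S(x)>0,\\-1,&S(x)\le0.\end{cases}
$$
The value of $\widehat g$ at the training inputs themselves plays no role below.

The choice $K\equiv1$ gives $k$-NN. The choice $k\ge n$ gives the kernel rule, with any bandwidth absorbed into $K$. The choice $K(t)=t^{-\gamma}$ gives the interpolated nearest neighbor rule [4, 19]. It includes the common inverse distance weighting ($\gamma=1$) and the Hilbert kernel rule [9] ($\gamma=d$, $k=n$). If $K$ is nonincreasing and unbounded, then $\widehat g(x)=Y_i$ for all $x$ close enough to $X_i$, so the classifier interpolates.

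Write $\widehat g^{(i)}$ for the classifier with the same $(K,k)$ trained without $(X_i,Y_i)$. The true error and its LOO estimate are
$$
L_n(K,k)=P(\widehat g(X)\ne Y\mid\mathcal D),\qquad
\widehat L_n(K,k)=\frac1n\sum_{i=1}^n1\{\widehat g^{(i)}(X_i)\ne Y_i\}.
$$
We drop the arguments when they are clear. With $L^*$ denoting the Bayes error, we put $\operatorname{Regret}(K,k)=\mathbb EL_n(K,k)-L^*$.

## 3 Rate Optimality of Leave-One-Out

This section shows that LOO attains the rate of a test sample, up to logarithms, under singular weights.

### 3.1 Model Setup

We use three assumptions.

- **A.1** The distribution of $X$ has no atoms.
- **A.2** The function $K$ is nonincreasing.
- **A.3** For some $\gamma>0$, we have $K(2^{-1/\gamma}t)\ge2K(t)$ for all $t>0$.

Assumption A.1 is the only condition on the data, and it serves only to make the inputs distinct. No density, smoothness or margin condition is imposed, and the support may be a fractal or a union of clusters of very different sizes. If $X$ were constant, distance weights could not distinguish the observations and the majority obstruction would return.

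Assumptions A.2 and A.3 hold whenever $t^\gamma K(t)$ is nonincreasing. Examples are $t^{-\gamma}$ and the compactly supported kernels $t^{-\gamma}1\{t\le h\}$ and $t^{-\gamma}(1-t/h)_+^2$ of [5], for any $h>0$.

### 3.2 Rate of Convergence

**Theorem 3.1.** *Assume A.1–A.3 and let $\kappa=4+d/(2\gamma)$. There is a constant $C$, depending only on $d$ and $\gamma$, such that for all $n\ge2$, $k\ge1$ and $z\ge\log n$,*
$$
P\left(|\widehat L_n-L_n|>\frac{Cz^{\kappa}}{\sqrt n}\right)\le e^{-z}.
$$

We describe the main steps here and give the proof in Appendices A and B. After symmetrization, we have $2n$ fixed labeled points, and a fair coin decides whether each one is used for training. Call a nonempty set $J$ of points a *feedback set* if reversing all the coins in $J$ reverses the LOO prediction at every point of $J$. The argument has two ingredients.

(a) For any classifier, LOO concentrates at the scale $\lambda+1/(\lambda n)$ provided that a random subset of density $2\lambda$ is unlikely to contain a feedback set (Proposition A.1). This replaces the usual stability assumption.

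(b) Under A.3, the condition in (a) holds with $\lambda$ close to $n^{-1/2}$. Every feedback set contains a group of nearby points whose votes are all nearly tied. Because of the singularity, each point has close neighbors that move its own vote much more than the votes of the others. The probabilities of simultaneous near-ties therefore obey a product bound.

### 3.3 Lower Bound for All Estimators

The exponent $1/2$ in Theorem 3.1 cannot be improved, even by another method.

**Proposition 3.2.** *For every $K$, $k$, $n$ and every statistic $\widetilde L$ computed from $\mathcal D$, there is a distribution satisfying A.1 with $\mathbb E(\widetilde L-L_n)^2\ge2^{-14}/n$.*

The proof is in Appendix C.

## 4 Quantification of the Effect of Singular Weights

We now show that A.3 is also necessary, and then turn to the choice of tuning parameters.

### 4.1 Main Theorem

Define the worst-case MSE
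$$
\mathcal R_n(K)=\sup_{P}\ \sup_{k\ge1}\ \mathbb E\big(\widehat L_n(K,k)-L_n(K,k)\big)^2,
$$
where $P$ ranges over the distributions satisfying A.1.

**Theorem 4.1.** *Let $d\ge1$ and let $K$ satisfy A.2.*

*(i) If A.3 holds, then for all $n\ge2$,*
$$\frac{2^{-14}}n\le\mathcal R_n(K)\le C(d,\gamma)\frac{(\log n)^{8+d/\gamma}}n.$$

*(ii) If A.3 fails for every $\gamma>0$, then $\mathcal R_n(K)\ge1/(12\sqrt n)$ for every even $n$.*

The proof is in Appendix D. Part (ii) extends the classical majority example [10, 12], and its hard distribution is uniform on a ball.

If $K$ is not identically zero, A.2 and A.3 imply $K(t)\ge ct^{-\gamma}$ near the origin. Hence the Gaussian, Epanechnikov and moving window kernels all fall under (ii). So does $K(t)=\max\{\log(1/t),0\}$. Interpolation is thus necessary for uniform accuracy of LOO, but a logarithmic singularity is too weak.

### 4.2 Choice of Tuning Parameters

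The constant in Theorem 3.1 depends on $K$ only through $\gamma$. This allows us to compare many rules at once.

**Corollary 4.2.** *Assume A.1 and $n\ge2$. Let $\mathcal F$ be a finite family of pairs $(K,k)$ that satisfy A.2 and A.3 with a common $\gamma$. Put $\Delta_n=C\{\log(n|\mathcal F|)\}^\kappa/\sqrt n$. With probability at least $1-1/n$,*
$$\max_{\mathcal F}|\widehat L_n-L_n|\le\Delta_n.$$
*On this event, any minimizer $(\widehat K,\widehat k)$ of $\widehat L_n$ over $\mathcal F$ satisfies $L_n(\widehat K,\widehat k)\le\min_{\mathcal F}L_n+2\Delta_n$. In particular,*
$$
\mathbb EL_n(\widehat K,\widehat k)-L^*\le\min_{\mathcal F}\operatorname{Regret}(K,k)+2\Delta_n+\frac1n.
$$

This is Theorem 3.1 with $z=\log(n|\mathcal F|)$ and a union bound. The family may contain every $k\le n$, a grid of bandwidths, and a grid of exponents bounded away from zero. The benchmark is the best rule trained on the full sample.

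Without singular weights, the uniform deviation need not even tend to zero.

**Proposition 4.3.** *Let $K\equiv1$, let $X$ be uniform on $[0,1]\cup[3,4]$, and let $Y$ be a fair sign independent of $X$. Then*
$$\liminf_{n\to\infty}P\Big(\max_{k<n}|\widehat L_n-L_n|\ge\tfrac15\Big)\ge\tfrac13.$$

The proof is in Appendix E.

**Remark 1.** Corollary 4.2 turns results about an oracle choice of $k$ into results about a data-driven choice. Let $K(t)=t^{-\gamma}$ with $0<\gamma<d/3$, and let $\eta(x)=P(Y=1\mid X=x)$. Suppose that

- $X$ has a density bounded above and below on a compact support, which occupies a fixed fraction of every small ball centered in it;
- $\eta$ is $\alpha$-Hölder, and $P(|\eta(X)-1/2|<t)=O(t^\beta)$ with $\beta<2$.

Then $\min_k\operatorname{Regret}(K,k)=O(n^{-\alpha(1+\beta)/(2\alpha+d)})$ by [19, Section 3]. When $2\alpha\beta<d$, the remainder $\Delta_n$ is of smaller order, so LOO attains this rate without knowing $\alpha$ or $\beta$.

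More generally, the ratio of the LOO regret to the oracle regret tends to one whenever the latter is at least $n^{-a}$ for some $a<1/2$. For $d\ge5$ this covers oracle regrets of order $n^{-4/(d+4)}$, the regime in which [19, Section 4] computes exact constants.

## 5 Conclusion

Among nonincreasing distance weights, the worst-case MSE of LOO is nearly $1/n$ exactly when the weights grow at least like a power, at all scales, as the distance shrinks. For these weights the estimate is accurate simultaneously for all numbers of neighbors. For all other weights, some distribution reduces the classifier to a majority vote.

We have not determined the best power of the logarithm, and our constants grow quickly with $d$ and $1/\gamma$. We also do not prove a remainder smaller than $n^{-1/2}$ under a margin condition. Since Proposition A.1 applies to arbitrary classifiers, it may be useful for other methods whose stability is too weak for the usual bounds.

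## Appendix A. Preliminary Proposition

For $\varepsilon\in\{-1,1\}^N$ and $J\subset\{1,\dots,N\}$, let $\varepsilon^J$ be $\varepsilon$ with the signs in $J$ reversed. Let $f_1,\dots,f_N:\{-1,1\}^N\to\{-1,1\}$ be arbitrary functions. A nonempty set $J$ is a *feedback set* at $\varepsilon$ if $f_u(\varepsilon^J)\ne f_u(\varepsilon)$ for every $u\in J$.

The next result combines two known ideas. One is the link between feedback and the number of fixed points of a Boolean network [1, 18]. The other is the use of a random subset to compute an exponential moment [14].

**Proposition A.1.** *Let $0<\lambda\le1/2$, and let $V$ contain each index independently with probability $2\lambda$. Let $\mathcal G$ be the set of $\varepsilon$ such that*
$$P(V\text{ contains a feedback set at }\varepsilon)\le1/2.$$
*If $\varepsilon$ is uniform and $T=\sum_u\varepsilon_uf_u(\varepsilon)$, then for every $x>0$,*
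$$P\big(\varepsilon\in\mathcal G,\ |T|\ge\lambda N+x/\lambda\big)\le4e^{-x}.$$

*Proof.* Put $A(\varepsilon)=\{u:f_u(\varepsilon)=\varepsilon_u\}$. Call $W$ *rigid* at $\varepsilon$ if $W\subset A(\varepsilon)$ and $W$ contains no feedback set at $\varepsilon$.

Suppose that $W$ is rigid at both $\varepsilon$ and $\varepsilon^J$, where $J\subset W$. For $u\in J$ we have $f_u(\varepsilon^J)=-\varepsilon_u=-f_u(\varepsilon)$, so $J$ must be empty. Thus, given the signs outside $W$, at most one choice of the signs in $W$ makes $W$ rigid. It follows that $P(W\text{ is rigid})\le2^{-|W|}$, and
$$
\mathbb E\sum_{W\text{ rigid at }\varepsilon}(2\lambda)^{|W|}(1-\lambda)^{N-|W|}\le\sum_W\lambda^{|W|}(1-\lambda)^{N-|W|}=1.
$$

For fixed $\varepsilon$, the sum of the weights $(2\lambda)^{|W|}(1-\lambda)^{N-|W|}$ over *all* $W\subset A(\varepsilon)$ is
$$(1+\lambda)^{|A(\varepsilon)|}(1-\lambda)^{N-|A(\varepsilon)|}=\prod_u(1+\lambda\varepsilon_uf_u(\varepsilon))\ge e^{\lambda T-\lambda^2N}.$$
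Here we used $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. After normalization, these weights describe a random subset of $A(\varepsilon)$ with independent inclusions of probability $2\lambda/(1+\lambda)\le2\lambda$. If $\varepsilon\in\mathcal G$, the rigid sets therefore carry at least half of the total weight.

Hence $\mathbb E[1_{\mathcal G}\,e^{\lambda T-\lambda^2N}]\le2$, and Markov's inequality bounds the upper tail by $2e^{-x}$. The functions $-f_u$ have the same feedback sets, which gives the lower tail. ∎

## Appendix B. Proof of Theorem 3.1

Throughout, $C$ depends only on $d$ and $\gamma$. We use the usual volume bound: a set in a ball of radius $R$ whose mutual distances exceed $r$ has at most $(1+2R/r)^d$ points. A maximal such subset of a given set is called an *$r$-net*. Every point of the given set is within distance $r$ of the net.

### B.1 Brief Summary

Step 1 reduces the theorem to a statement about random signs. Step 2 bounds the change of a vote when some signs are reversed. Step 3 finds a group of nearly tied points inside every feedback set. Step 4 places these groups in a deterministic family of cells whose total size is nearly linear. Step 5 shows that a cell $E$ has only about $\sqrt{|E|}$ nearly tied points. Step 6 applies Proposition A.1.

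### B.2 Details

**Step 1: symmetrization.** Let $N=2n$. Fix distinct points $x_1,\dots,x_N$ with labels $y_u\in\{-1,1\}$, and write $R_{uv}=\|x_u-x_v\|$. Given $\varepsilon\in\{-1,1\}^N$, call $v$ a training point if $\varepsilon_v=1$.

Let $S_u(\varepsilon)$ be the vote at $x_u$ computed from the training points other than $u$. Set $f_u(\varepsilon)=1$ if this vote misclassifies $y_u$, and $f_u(\varepsilon)=-1$ otherwise. Let $T=\sum_u\varepsilon_uf_u(\varepsilon)$. We will prove that, for uniform $\varepsilon$ and every integer $p\ge\log_2N$,
$$
P\big(|T|>Cp^\kappa\sqrt N\big)\le CN^32^{-p}.\tag{B.1}
$$

To deduce the theorem, draw the $N$ labeled points independently from the law of $(X,Y)$. They are almost surely distinct by A.1. Condition on $\sum_u\varepsilon_u=0$, an event of probability at least $1/(N+1)$. The training points then form a copy of $\mathcal D$, and the others form an independent test sample of size $n$.

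On this event $T=2n(\widehat L_n-L_n')$, where $L'_n$ is the test error. Hoeffding's inequality gives $P(|L'_n-L_n|>\sqrt{p/n})\le2e^{-2p}$. Hence $|\widehat L_n-L_n|\le Cp^\kappa/\sqrt n$ outside an event of probability $CN^42^{-p}$. Taking $p=\lceil C'z\rceil$ with $C'=C'(d,\gamma)$ large proves the theorem.

**Step 2: perturbation of a vote.** Add $k+1$ distinct auxiliary points with label $0$. They are always training points, and their distance from every $x_u$ exceeds $\max_{v,w}R_{vw}$. They do not change any vote, but each $u$ now has a neighbor set of exactly $k$ elements.

Let $\rho_u(\varepsilon)>0$ be the distance from $x_u$ to its $(k+1)$th nearest training point, counting $u$ itself if it is one. Then $|\rho_u-\rho_v|\le R_{uv}$. Every neighbor of $u$ is within distance $\rho_u$, and every training point $v\ne u$ at distance less than $\rho_u$ is a neighbor.

**Lemma B.1.** *For all $u$, $\varepsilon$ and $J$,*
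$$
|S_u(\varepsilon)-S_u(\varepsilon^J)|\le2\sum_{v\in J:\ 0<R_{uv}\le\rho_u(\varepsilon)}K(R_{uv}).\tag{B.2}
$$
*If $0<r\le\min\{\rho_u(\varepsilon),\rho_u(\varepsilon^J)\}$, then also*
$$
\Big|S_u(\varepsilon)-S_u(\varepsilon^J)-\sum_{v\in J:\ 0<R_{uv}<r}\varepsilon_vy_vK(R_{uv})\Big|\le2|J|K(r).\tag{B.3}
$$

*Proof.* Let $A$ and $A'$ be the neighbor sets of $u$ at $\varepsilon$ and $\varepsilon^J$. Order the points by distance from $x_u$ and then by index. Let $a$ be the earlier of the last elements of $A$ and $A'$.

The elements of $A\triangle A'$ that come no later than $a$ belong to $J$ and lie within distance $\rho_u(\varepsilon)$. They include all of $A\setminus A'$ or all of $A'\setminus A$, so they make up at least half of $A\triangle A'$. By A.2, each remaining element weighs no more than any of them. This gives (B.2).

For (B.3), reversing one sign replaces at most one neighbor, so $|A\triangle A'|\le2|J|$. The elements of $A\triangle A'$ at distance less than $r$ are exactly those in the displayed sum. Each other element has weight at most $K(r)$. ∎

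**Step 3: structure of feedback sets.** For $r>0$ with $K(r)>0$, call $u$ *$(r,t)$-fragile* at $\varepsilon$ if
$$\rho_u(\varepsilon)\ge r\qquad\text{and}\qquad|S_u(\varepsilon)|\le tK(r).$$
The *scale* of a distance $R$ is $\lfloor\log_2R\rfloor$. Let $\Sigma_v$ be the set of scales of $R_{vw}$ over $w\in\{1,\dots,N\}\setminus\{v\}$. Put
$$H=1+\log N,\qquad r_s=2^{s-3d-3},\qquad t_m=2^{d+3}Hm.$$

**Lemma B.2.** *Let $J$ be a feedback set at $\varepsilon$. There are integers $s$ and $m\ge2$ with $K(r_s)>0$, an index $u$, and $m$ points $v\in J$, each of which satisfies the following:*

- *$R_{uv}<2^{s+1}$;*
- *$v$ is $(r_s,t_m)$-fragile;*
- *$\Sigma_v$ meets $\{s-1,s,s+1\}$.*

*Proof.* All radii and votes are evaluated at $\varepsilon$ unless indicated. For $v\in J$, let $n_v(r)=|\{w\in J:0<R_{vw}\le r\}|$ and
$$I_v=\max\{n_v(R_{vw})K(R_{vw}):w\in J,\ 0<R_{vw}\le\rho_v\}.$$
Exactly one of $S_v(\varepsilon)$ and $S_v(\varepsilon^J)$ is positive. By (B.2), the maximum is therefore over a nonempty set, and $I_v>0$. The $i$th nearest point in this set has weight at most $I_v/i$. Hence
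$$|S_v(\varepsilon)|\le|S_v(\varepsilon)-S_v(\varepsilon^J)|\le2HI_v.$$

Choose $u\in J$ to maximize $I_u\rho_u^{-(d+1)}$. Write $I_u=jK(\delta)$, where $\delta=R_{uu'}\le\rho_u$ for some $u'\in J$, and $j=n_u(\delta)\ge1$. Note that $K(\delta)>0$. Let $J_0$ be the set of the $j+1$ points of $J$ within distance $\delta$ of $x_u$. For $v\in J_0$ we have $\rho_v\le2\rho_u$, so the choice of $u$ gives
$$|S_v|\le2^{d+2}HjK(\delta).\tag{B.4}$$

Next we show that few points of $J_0$ have a small radius. If $v\in J_0$ and $\rho_v\le\delta$, then
$$n_v(\rho_v)K(\delta)\le I_v\le jK(\delta)(\rho_v/\delta)^{d+1}.$$
Since $n_v(\rho_v)\ge1$, the closed ball of radius $\rho_v$ around $x_v$ contains at most $2j(\rho_v/\delta)^{d+1}$ points of $J$.

For $i\ge0$, consider the points of $J_0$ with $2^{-i-1}\delta<\rho_v\le2^{-i}\delta$. A $2^{-i-1}\delta$-net of this class has at most $2^{(i+3)d}$ elements, and the balls of radius $\rho_v$ around the net points cover the class. Its size is thus at most
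$$2^{(i+3)d}\cdot2j\,2^{-i(d+1)}=2^{3d+1-i}j.$$
The sum over $i\ge3d+3$ is $j/2$.

Consequently, the number $m$ of points of $J_0$ with $\rho_v>2^{-3d-3}\delta$ is at least $j/2+1$. In particular, $m\ge2$ and $j\le2m$. Let $s$ be the scale of $\delta$. Then $K(r_s)\ge K(\delta)>0$, and these $m$ points are $(r_s,t_m)$-fragile by (B.4). Finally, each $v\in J_0$ has $\max(R_{vu},R_{vu'})\in[\delta/2,2\delta]$, which gives the claim about $\Sigma_v$. ∎

**Step 4: a fragile point sees few scales.** Let $g=\lceil1/\gamma\rceil+1$, and let $q$ be the least integer with $2^q>2t_N+2p$. Put $\Lambda=3d+5+g(p+q)$. Since $p\ge\log_2N$, we have $\Lambda\le Cp$.

**Lemma B.3.** *Suppose that $K(r_s)>0$ and that $\Sigma_v$ has more than $\Lambda$ elements not exceeding $s+1$. Then $v$ is $(r_s,t_N)$-fragile with probability at most $2^{-p}$.*

*Proof.* If the scales of two distances differ by at least $g$, their ratio exceeds $2^{1/\gamma}$. By A.2 and A.3, the smaller distance then has at least twice the weight of the larger.

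More than $g(p+q)$ elements of $\Sigma_v$ lie strictly below the scale of $r_s$. Take every $g$th of them in decreasing order. This gives points $v_1,\dots,v_{p+q}$ at distance less than $r_s$ from $x_v$, whose weights $w_i=K(R_{vv_i})$ satisfy $w_1\ge2K(r_s)$ and $w_{i+1}\ge2w_i$.

Fix all signs except those of $v_{q+1},\dots,v_{q+p}$. Suppose that two different choices of these $p$ signs both make $v$ fragile. By (B.3), a nonempty signed sum of distinct terms among $w_{q+1},\dots,w_{q+p}$ has absolute value at most $(2t_N+2p)K(r_s)$.

On the other hand, the doubling gives $w_i-\sum_{q<l<i}w_l\ge w_{q+1}$ for all $i>q$. Any such sum therefore has absolute value at least $w_{q+1}\ge2^qK(r_s)$, a contradiction. So at most one of the $2^p$ choices makes $v$ fragile. ∎

Call $(v,s)$ *relevant* if $K(r_s)>0$ and $\Sigma_v$ meets $\{s-1,s,s+1\}$. Call it *eligible* if, in addition, $\Sigma_v$ has at most $\Lambda$ elements not exceeding $s+1$. There are at most $3N^2$ relevant pairs. Each $v$ is eligible for at most $3\Lambda$ values of $s$, because $s$ must be within one of one of the $\Lambda$ smallest elements of $\Sigma_v$.

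For each integer $s$, fix a $2^s$-net of $\{x_1,\dots,x_N\}$. For each net point $x_c$, define the *cell of level $s$*
$$E=\{v:(v,s)\text{ is eligible},\ R_{cv}\le3\cdot2^s\}.$$
We discard empty cells. The cells do not depend on $\varepsilon$, and a point belongs to at most $7^d$ cells of each level. Hence there are at most $CN^2$ cells, and
$$\sum_E|E|\le3\cdot7^d\Lambda N.\tag{B.5}$$

A cell of level $s$ has diameter less than $2^{s+3}=br_s$, where $b=2^{3d+6}$. In particular, the distances from any of its points to the others have at most $\Lambda+1$ different scales.

**Step 5: a cell has few fragile points.** The next lemma is a multivariate form of the argument in [13] for the Littlewood–Offord problem. Its moment computation parallels the use of local nondeterminism for local times [6].

**Lemma B.4.** *There is a number $M$ with $1\le M\le Cp^{3/2+d/(2\gamma)}$ such that the following holds. For every cell $E$ of level $s$ and every $t\ge1$, the number $F$ of $(r_s,t)$-fragile points in $E$ satisfies*
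$$P\big(F>Mt\sqrt{|E|}\big)\le2^{-p}.$$

*Proof.* Note that $p\ge2$. Let $\theta=2^{-\lceil\log_2(2p+2)\rceil/\gamma}$. Then $(4p+4)^{-1/\gamma}\le\theta<1$, and A.3 gives $K(\theta r)\ge(2p+2)K(r)$ for all $r>0$. For distinct $u,v\in E$, put
$$\nu(u,v)=|\{w\in E:R_{uw}\le\theta R_{uv}/b\}|\ge1.$$

*Joint probability.* Fix distinct $u_1,\dots,u_p\in E$. Let $u_{\pi(a)}$ be the nearest to $u_a$ among the others, with ties going to the smallest index. Set
$$\ell_a=R_{u_au_{\pi(a)}}/b\le r_s,\qquad\nu_a=\nu(u_a,u_{\pi(a)}).$$
Since $b\ge2$, the open balls of radii $\ell_a$ around the points $x_{u_a}$ are disjoint.

Among the points of $E\setminus\{u_a\}$ within distance $\theta\ell_a$ of $x_{u_a}$, let $W_a$ be those carrying a most frequent label. The sets $W_a$ are disjoint, and $|W_a|+1\ge\nu_a/2$.

Generate the signs on each $W_a$ as follows. Draw a uniform ordering and an independent variable $B_a\sim\operatorname{Bin}(|W_a|,1/2)$, and give sign $1$ to exactly the first $B_a$ points. Condition on the orderings and on the signs outside $\bigcup_aW_a$.

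Suppose that two vectors $B$ and $B'$ both make all of $u_1,\dots,u_p$ fragile. Let $\Delta=\max_a|B_a-B'_a|$, and let $a$ attain the maximum. The two sign vectors differ in at most $p\Delta$ places. Exactly $\Delta$ of these are at distance less than $\ell_a$ from $x_{u_a}$. Those $\Delta$ points lie in $W_a$, share one label, change in the same direction, and each have weight at least $(2p+2)K(\ell_a)$. Applying (B.3) at $u_a$ with radius $\ell_a$ gives
$$(2p+2)\Delta K(\ell_a)\le2p\Delta K(\ell_a)+2tK(r_s).$$
Since $K(\ell_a)\ge K(r_s)>0$, we conclude that $\Delta\le t$.

Thus, among the vectors that make all $p$ points fragile, each coordinate takes at most $t+1\le2t$ values. Each value of $B_a$ has probability at most $(|W_a|+1)^{-1/2}$. By independence,
$$
P(u_1,\dots,u_p\text{ are all fragile})\le(3t)^p\prod_{a=1}^p\nu(u_a,u_{\pi(a)})^{-1/2}.\tag{B.6}
$$

*Summation.* Fix $v\in E$. The points $u\in E$ for which $R_{uv}$ has scale $i$ can be split, by means of a net, into at most $(1+8b/\theta)^d$ groups of diameter at most $\theta2^i/b$. For $u$ in such a group, $\nu(u,v)$ is at least the size of the group. Each group therefore contributes at most one to $\sum_u1/\nu(u,v)$, and
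$$\sum_{u\ne v}\frac1{\nu(u,v)}\le\Gamma:=(\Lambda+1)(1+8b/\theta)^d\le Cp^{1+d/\gamma}.$$
The Cauchy–Schwarz inequality now gives
$$
\sum_{u:\,u\ne v}\nu(u,v)^{-1/2}\le\sqrt{\Gamma|E|},\qquad
\sum_{u,v:\,u\ne v}\{\nu(u,v)\nu(v,u)\}^{-1/2}\le\Gamma|E|.\tag{B.7}
$$

Every cycle of $\pi$ has length two. Indeed, the distances along a cycle are all equal. On a longer cycle, the tie rule would give $\pi(\pi(a))<a$ for every $a$ in the cycle, which fails at its smallest element.

There are at most $p^p$ maps $\pi$. For a fixed one, sum the product in (B.6) over all tuples with $u_a\ne u_{\pi(a)}$ for every $a$. Repeatedly sum out a variable to which no remaining index points, using the first bound in (B.7). Only two-cycles remain, and the second bound applies to each. The result is at most $(\Gamma|E|)^{p/2}$. Hence
$$\mathbb E[F(F-1)\cdots(F-p+1)]\le\big(3tp\sqrt{\Gamma|E|}\big)^p.$$
Markov's inequality gives $P(F\ge p+6tp\sqrt{\Gamma|E|})\le2^{-p}$, so we may take $M=7p\sqrt\Gamma$. ∎

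**Step 6: conclusion.** Let $\mathcal G_0$ be the set of $\varepsilon$ with the following two properties.

1. If $(v,s)$ is relevant and $v$ is $(r_s,t_N)$-fragile, then $(v,s)$ is eligible.
2. For every cell $E$ of level $s$ and every $2\le m\le N$, at most $Mt_m\sqrt{|E|}$ points of $E$ are $(r_s,t_m)$-fragile.

Lemmas B.3 and B.4 and a union bound give $P(\mathcal G_0^c)\le CN^32^{-p}$.

Let $\varepsilon\in\mathcal G_0$, and let $J$ be a feedback set at $\varepsilon$. The $m$ points provided by Lemma B.2 are eligible at level $s$ by property 1. They lie within $2^{s+1}$ of $x_u$, which is within $2^s$ of a net point. So they are $m$ fragile points of a single cell of level $s$.

Put $M'=2^{d+4}eHM$ and
$$\lambda=\frac1{2M'\sqrt{3\cdot7^d\Lambda N}}.$$
By (B.5), $\lambda M'\sqrt{|E|}\le1/2$ for every cell. Let $V$ be as in Proposition A.1. Property 2 and the bound $\binom Fm\le(eF/m)^m$ give
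$$
P(V\text{ contains a feedback set at }\varepsilon)
\le\sum_E\sum_{m\ge2}\big(\lambda M'\sqrt{|E|}\big)^m
\le2\lambda^2M'^2\sum_E|E|\le\frac12.
$$

Hence $\mathcal G_0\subset\mathcal G$. Moreover, $\lambda\le1/(2\sqrt N)$, and $1/\lambda\le Cp^{3+d/(2\gamma)}\sqrt N$ because $H\le2p$ and $\Lambda\le Cp$. Proposition A.1 with $x=p$ now yields (B.1). ∎

## Appendix C. Proof of Proposition 3.2

Fix a law $\mu$ of $X$ without atoms. Under $P_j$, let $Y$ be independent of $X$ with $P_j(Y=1)=q_j$, where $q_0=1/16$, $q_1=q_0+\Delta$ and $\Delta=1/(16\sqrt n)$. The Kullback–Leibler divergence of $P_1^n$ from $P_0^n$ is at most $n\Delta^2/\{q_0(1-q_0)\}=1/15$. By Pinsker's inequality, their total variation distance is less than $1/4$.

For a given sample, the true error under $P_j$ is $q_j+(1-2q_j)\mu(\widehat g=1)$. On the event $\mathcal A=\{\mu(\widehat g=1)\le1/4\}$, the two errors differ by at least $\Delta/2$.

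A positive vote requires more than half of the weight to fall on positive labels. Markov's inequality thus gives $\mathbb E_0\,\mu(\widehat g=1)\le2q_0=1/8$, and then $P_0^n(\mathcal A)\ge1/2$. The sum of the two mean squared errors of $\widetilde L$ is therefore at least
$$\frac12\Big(\frac\Delta2\Big)^2\int_{\mathcal A}\min(dP_0^n,dP_1^n)\ge\frac{\Delta^2}{32}.$$
One of them is at least $\Delta^2/64=2^{-14}/n$. ∎

## Appendix D. Proof of Theorem 4.1

For (i), apply Theorem 3.1 with $z=\log n$ and use $|\widehat L_n-L_n|\le1$. The lower bound is Proposition 3.2.

For (ii), let $n$ be even and $B=2n^2$. Since A.3 fails for every $\gamma$, there is $t>0$ with $K(t/B^n)<2K(t)$. In particular, $K(t)>0$. One of the $n$ ratios $K(t/B^{i+1})/K(t/B^i)$, $0\le i<n$, is less than $2^{1/n}\le1+1/n$. So there is $\tau>0$ with
$$0<K(\tau)\le K(r)\le(1+1/n)K(\tau)\qquad\text{for all }r\in[\tau/B,\tau].$$

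Let $X$ be uniform on a ball of radius $\tau/2$, let $Y$ be an independent fair sign, and take $k=n$. Then $L_n=1/2$. Two inputs are closer than $\tau/B$ with probability at most $(2/B)^d\le n^{-2}$. Hence all pairwise distances lie in $[\tau/B,\tau]$ with probability at least $1/2$. Independently, the labels sum to zero with probability at least $(2n)^{-1/2}$.

On both events, the LOO vote at $X_i$, multiplied by $Y_i$, is at most
$$K(\tau)\{(n/2-1)(1+1/n)-n/2\}<0$$
for every $i$. Thus $\widehat L_n=1$, and
$$\mathcal R_n(K)\ge\frac14\cdot\frac1{2\sqrt{2n}}\ge\frac1{12\sqrt n}.\qquad∎$$

## Appendix E. Proof of Proposition 4.3

Here $L_n=1/2$ for every $k$. Sort the sample from left to right, and let $W_j$ be the sum of the first $j$ labels. This is a simple random walk. By the arcsine law, it has a zero at some $j\in[2n/3,n]$ with probability tending to $(2/\pi)\arccos\sqrt{2/3}>1/3$.

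With probability tending to one, each interval contains between $0.49n$ and $0.51n$ points, and each label occurs at least $0.24n$ times in $[3,4]$. Suppose that all these events hold, and take $k=j-1$.

The LOO neighbors of a point in $[0,1]$ are the other points among the first $j$. Its vote is $-Y_i$, so it is misclassified. The LOO neighbors of a point in $[3,4]$ are the other points among the last $j$. Its vote is $W'-Y_i$, where $W'$ is the sum of the last $j$ labels. If $W'\ge0$, all negative points in $[3,4]$ are misclassified, and otherwise all positive ones are.

Hence $\widehat L_n\ge0.49+0.24$, which exceeds $L_n$ by more than $1/5$. ∎
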